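# Safe reinforcement learning in contexts that cannot be identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that learns on hardware must respect safety constraints even when an unobserved discrete context changes its dynamics. Baumann and Schön bound the probability that one experiment is safe, provided that identification experiments can tell all contexts apart. They leave open how many such experiments are needed and whether a good policy is ever found. We give an algorithm whose risk bound holds in all rounds simultaneously and which allows identification to confuse up to $m$ contexts. For $\nu$-smooth functions of $d$ parameters, all but $\tilde O(\epsilon^{-(4m-2)-d/\nu})$ of its rounds are $\epsilon$-optimal and use no identification. If $m_0$ of the confused contexts have clearly different outcomes, $4m-2$ improves automatically to $4(m-m_0)+2$. Lower bounds show that these exponents are optimal. The algorithm uses the first $2m-1$ moments of the noise, and we show that $2m-2$ moments do not suffice.

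## I. Introduction

Consider a robot arm that learns to move sealed boxes. The content of a box determines which motions are safe, but a camera reveals little about it. Such a discrete external influence is called a *context*.

Baumann and Schön [1] treat this problem with three components. A classifier estimates the context, a two-sample test identifies it when the classifier is unsure, and SafeOpt [2], [3] optimizes the policy for the estimated context. Their main result [1, Thm. 2] states that an experiment is safe with probability at least
$$(1-\delta_{\rm safe})\,p_{\rm safe}\,(1-\delta_{\rm class})(1-\delta_{\rm MMD}).\tag{1}$$
Here $p_{\rm safe}$ is the acceptance threshold of the classifier, and the $\delta$'s are the failure probabilities of the three components.

This result needs any two contexts to produce different trajectories under the initial safe policy. A policy that barely moves the arm may reveal nothing about the box. The result also says nothing about learning, since repeating the initial policy forever satisfies (1) as well.

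We remove the first restriction and supply the missing learning guarantee. Our algorithm never decides which context is present. It estimates moments of the distribution of outcomes and uses only parameters that are safe in every model consistent with these moments.

**Contributions.** We

- prove a safety guarantee that improves on (1), holds uniformly in time, and needs no separation between contexts;
- bound the total number of suboptimal rounds and of identification experiments over an infinite run;
- show that this bound is optimal in its dependence on the accuracy, the confidence, and the number of cells into which measurements are grouped, up to logarithmic factors;
- determine exactly how many moments of the noise must be known.

## II. Related work

**Safe learning.** SafeOpt and its contextual version [2], [3] assume that the context is observed. Online conformal methods control the fraction of unsafe rounds [4]. Chance-constrained Bayesian optimization [5] observes the environmental variable and constrains the final solution. Dragazis and Pacchiano [6] enforce a chance constraint in every round, for observed contexts, through a fixed sub-Gaussian margin. We know of no earlier sample complexity bound for safe exploration with hidden contexts that cannot be told apart.

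**Classification.** Work after [1] gives confidence bounds for kernel conditional tests [7] and limits label queries under a constraint on the misclassification rate [8]. These results concern labelled observations.

**Mixtures.** Heinrich and Kahn [9] found the rate $n^{-1/(4(m-m_0)+2)}$ for estimating a single $m$-component mixture near an $m_0$-component one. Wu and Yang [10] attained it through unbiased moment estimates and polynomial interpolation, and projections extend this to several dimensions [11]. Our Lemmas 1–3 adapt these ideas. Moments have also been used for latent contexts without safety constraints [12]. The new difficulty here is a continuum of mixtures whose components may cross, and which may be sampled only where safety is already certified.

**Exploration.** Lemma 4 bounds a variant of the eluder dimension [13] for the minimum of several functions. Ramsey theory was linked to the eluder dimension in [14]. We combine its semi-algebraic form [15], [16] with the determinant argument behind barycentric spanners [17]. Our lower bound combines moment matching [9], [10] with the bump functions and changes of measure of [18], [19].

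## III. Problem setting and background

### A. Background

A policy has parameters $a\in\mathcal A\subseteq[0,1]^d$. In context $c\in\mathcal C\subseteq\mathbb N$, it yields a reward $f(a,c)$ and constraint values $g_1(a,c),\dots,g_q(a,c)$. It is safe if all $g_i(a,c)\ge0$. We call $G=(f,g_1,\dots,g_q)$ the *outcome*, and $\|\cdot\|$ denotes the maximum norm.

**Assumption 1.** All $f(\cdot,c)$ and $g_i(\cdot,c)$ belong to a known class $\mathcal G$ of functions $\mathcal A\to[-1,1]$.

**Assumption 2.** We know a nonempty set $S_0\subseteq\mathcal A$ of *seeds* that are safe in all contexts.

**Definition 1.** The class $\mathcal G$ is *$\nu$-smooth* if there is a $B$ such that, on every cube of side $s\le1$, each member of $\mathcal G$ is uniformly within $Bs^\nu$ of a polynomial of degree at most $\nu$. We set $D=\binom{d+\lfloor\nu\rfloor}{d}$ and $\Lambda=4D+1$.

The unit ball of the Hölder space $C^\nu$ is $\nu$-smooth by Taylor's theorem. So are the unit balls of the Matérn-$\nu$ and Gaussian reproducing kernel Hilbert spaces (RKHSs); see Appendix D.

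### B. Problem setting

In round $t$, the learner sees a measurement $y_t\in\mathcal Y$, which may depend arbitrarily on the past. Let $\mathcal F_t$ be generated by $y_t$ and all earlier observations. The hidden context satisfies $\mathbb P(c_t=c\mid\mathcal F_t)=p_c(y_t)$ for unknown functions $p_c$. The learner chooses $a_t$ and observes $z_t=G(a_t,c_t)+\xi_t$. It may also run an identification experiment with a seed, which returns a label $\hat\ell_t\in[J]=\{1,\dots,J\}$.

**Assumption 3.** We know an $\omega\ge0$ and a countable partition of $\mathcal Y$ into *cells* such that $\|p(y)-p(y')\|_1\le\omega$ whenever $y$ and $y'$ share a cell.

**Assumption 4.** Each context has a label $\ell(c)\in[J]$, and $\mathbb P(\hat\ell_t\ne\ell(c_t)\mid\mathcal F_t)\le\delta_{\rm id}$. Among the contexts that can occur in any one cell, at most $m$ share a label. The numbers $m$ and $\delta_{\rm id}$ are known.

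**Assumption 5.** Given $\mathcal F_t$, $a_t$, $c_t$, and $\hat\ell_t$, the coordinates of $\xi_t$ are centered and $\sigma$-sub-Gaussian, and their mixed moments of order at most $2m-1$ are known constants.

The setting of [1] corresponds to $J=|\mathcal C|$ and $m=1$. We treat its test as a black box whose error bound holds given the past. For $m=1$, Assumption 5 asks only for centered sub-Gaussian noise. The RKHS bound on $p_c$ in [1] gives $|p_c(y)-p_c(y')|\le\sqrt\Gamma\,\|k(y,\cdot)-k(y',\cdot)\|_k$, so small cubes satisfy Assumption 3 for any $\omega>0$. At the other extreme, $J=1$ and $\delta_{\rm id}=0$ describe a learner with *no identification experiments*.

Let $\alpha=1-p_{\rm safe}$. Define the expected reward and the risk at margin $\tau$ by
$$F(a,y)=\sum_cp_c(y)f(a,c),\qquad R_\tau(a,y)=\sum_cp_c(y)\,\mathbf 1\{\min_ig_i(a,c)<\tau\}.$$
In every round, we require
$$R_0(a_t,y_t)\le\alpha.\tag{2}$$

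As in SafeOpt, we compete with the best safely reachable parameter. Fix $\epsilon\in(0,1/4]$ and $\Delta\in(0,\alpha]$, and let $\rho(a,a')=\sup_{h\in\mathcal G}|h(a)-h(a')|$. Let $S^*(y)$ be the smallest superset of $S_0$ such that
$$a\in S^*(y)\ \text{ and }\ R_{\epsilon+\rho(a,a')}(a,y)\le\alpha-\Delta\quad\Longrightarrow\quad a'\in S^*(y).$$
For one constraint and a known context, this is SafeOpt's $\epsilon$-reachable set in the metric $\rho$. It contains that set for context $c$ whenever $p_c(y)\ge p_{\rm safe}+\Delta$. Round $t$ is *near-optimal* if
$$F(a_t,y_t)\ge\sup_{a\in S^*(y_t)}F(a,y_t)-\epsilon-4\Lambda\omega.\tag{3}$$

The speed of learning depends on the following property, which the learner need not know.

**Definition 2.** Let $2\le m_0\le m$ and $\gamma\in(0,1]$. A problem is *$m_0$-separated* if, for every cell, every label occurring in it, and every $a$, there are $m_0$ contexts with this label that have probability at least $\gamma$ throughout the cell and whose outcomes at $a$ are pairwise at least $\gamma$ apart. Every problem is $1$-separated, with $\gamma=1$. We set
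$$\kappa=2(m-m_0)+1.$$

Below, $C$ denotes constants that depend only on $d,\nu,B,q,m,J,\sigma,\gamma$.

## IV. Preliminaries

### A. Moments

On polynomials of degree at most $2m-1$, the map $\psi\mapsto\mathbb E\,\psi(\cdot+\xi_t)$ is known by Assumption 5. It is the identity plus a map that lowers the degree, so it is invertible. Hence, for each multi-index $|\beta|\le2m-1$, we know a polynomial $\psi_\beta$ with
$$\mathbb E\,\psi_\beta(x+\xi_t)=x^\beta,\qquad\mathbb E\,\psi_\beta(x+\xi_t)^2\le V\qquad\text{for }\|x\|\le1.\tag{4}$$
The expectations are conditional as in Assumption 5, and sub-Gaussianity gives a known $V=V(m,q,\sigma)\ge1$.

We use Freedman's inequality [20]. For martingale differences with $|Y_s|\le u$, whose conditional variances sum to $W_t$ by time $t$,
$$\mathbb P\Big(\exists t:\ \Big|\sum_{s\le t}Y_s\Big|\ge x,\ W_t\le v\Big)\le2\exp\Big(-\frac{x^2}{2v+2ux/3}\Big).\tag{5}$$

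### B. Semi-algebraic relations

**Theorem 1** ([15]; see [16, Thm. 1.1] with $k=2$). *For every $N$, there is a $\chi>0$ with the following property. Let $\Phi$ be a polynomial of degree at most four on $\mathbb R^N\times\mathbb R^N$. Every sequence $x_1,\dots,x_n\in\mathbb R^N$ has a subsequence of length at least $n^\chi$ on which $\Phi(x_s,x_t)\ge0$ holds either for all $s<t$ or for no $s<t$.*

## V. Safe reinforcement learning with hidden contexts

We first determine how long a single parameter must be tested. We then bound how many parameters must be tested, and finally combine the two results.

### A. Moment estimates with guarantees

Let $K=Jm$. A *model* $\theta=(w,H)$ consists of a probability vector $w$ on $[J]\times[m]$ and $K$ *components* $H_{ji}\in\mathcal G^{q+1}$, where $j$ is the label. Its reward $F^\theta(a)$ and risk $R^\theta_\tau(a)$ are defined as in Section III-B. Its moments
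$$\mu_{j,\beta}(w,H,a)=\sum_{i=1}^mw_{ji}H_{ji}(a)^\beta,\qquad j\in[J],\ |\beta|\le2m-1,$$
form a vector $\mu$ with $N_\mu$ entries. Within a cell, we index the true contexts in this way and fill unused indices with components of weight zero. Each $y$ then has a *true model* $\theta_y=(p(y),G)$.

A *batch* with accuracy $\zeta\le1$ plays one parameter $a$ in consecutive visits to one cell, with identification if $J>1$. The $r$-th batch started overall lasts for
$$n=\big\lceil30V\zeta^{-2}\ln(4N_\mu r^2/\delta)\big\rceil\tag{6}$$
visits. To obtain $\hat\mu_{j,\beta}$, we clip the values $\mathbf 1\{\hat\ell_t=j\}\psi_\beta(z_t)$ to $[-3V/\zeta,3V/\zeta]$, average them, and round to a multiple of $\zeta/3$. A model $(w,H)$ *survives* the batch if some probability vector $\bar w$ satisfies
$$\|\bar w-w\|_1\le\omega,\qquad\|\hat\mu-\mu(\bar w,H,a)\|\le\zeta+\delta_{\rm id}.\tag{7}$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which every completed batch satisfies $\|\hat\mu-\mu(\bar p,G,a)\|\le\zeta+\delta_{\rm id}$, where $\bar p$ is the average of $p(y_t)$ over the batch. On $\mathcal E$, all true models of a cell survive all its batches.*

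*Proof.* Condition on the history at the start of batch $r$. Whether round $t$ belongs to the batch is $\mathcal F_t$-measurable. By (4), the conditional mean of $\mathbf 1\{\hat\ell_t=j\}\psi_\beta(z_t)$ is within $\delta_{\rm id}$ of $\mu_{j,\beta}(p(y_t),G,a)$. Clipping changes this mean by at most $V/(3V/\zeta)=\zeta/3$, and rounding costs at most another $\zeta/3$.

Apply (5) with $x=n\zeta/3$, $v=nV$, and $u=6V/\zeta$. The remaining deviation exceeds $\zeta/3$ with probability at most $2\exp(-n\zeta^2/(30V))\le\delta/(2N_\mu r^2)$. Summing over entries and batches gives the first claim. The second follows with $\bar w=\bar p$, since $\|\bar p-p(y)\|_1\le\omega$ throughout the cell. ∎

To compare two models, we pool their components and give them the signed weights $w$ and $-w'$. The *mass* of a set $U$ of components is the sum of their signed weights. The set is *$\tau$-isolated at $a$* if the value at $a$ of every component in $U$ is at least $\tau$ away from that of every component outside $U$. Set
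$$\eta=\epsilon/(3K\Lambda).$$

**Definition 3.** A set $\Theta$ of models is *$\lambda$-settled at $a$* if, for all $\theta,\theta'\in\Theta$,

- (S1) $|F^\theta(a)-F^{\theta'}(a)|\le\lambda(\eta+2\omega)$;
- (S2) every set that is $\lambda\eta$-isolated at $a$ has mass in $[-\Delta,\Delta]$.

Moments control the mass of isolated sets.

**Lemma 2.** *Let $x_1,\dots,x_{2m}\in[-1,1]^{q+1}$ and $u_i\in\mathbb R$ satisfy $|\sum_iu_ix_i^\beta|\le e$ for all $|\beta|\le2m-1$. Let $\tau,\gamma'\in(0,1]$ and $r\in[2m]$. Suppose that no $r+1$ of the points are pairwise closer than $\gamma'$, and that $\|x_i-x_j\|\ge\tau$ for $i\in U$, $j\notin U$. Then*
$$\Big|\sum_{i\in U}u_i\Big|\le C(m,q,\gamma')\,e\,\tau^{1-r}.$$

*Proof.* We interpolate the indicator of $U$ along one direction; see Appendix A. ∎

**Lemma 3.** *Let the problem be $m_0$-separated and $\omega\le\Delta/4$. There is a constant $C_1\ge1$ such that, on $\mathcal E$, the survivors of any batch at $a$ with $\zeta+\delta_{\rm id}\le\Delta\eta^\kappa/C_1$ are $1$-settled at $a$.*

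*Proof.* Put $e=\zeta+\delta_{\rm id}$. Take two survivors, with $\bar w$ and $\bar w'$ as in (7). With these weights, their moments differ by at most $2e$. The first moments give $|F^\theta(a)-F^{\theta'}(a)|\le2\omega+2Je$, which implies (S1) for large $C_1$.

Let $U$ be $\eta$-isolated. Replacing $w,w'$ by $\bar w,\bar w'$ changes its mass by at most $2\omega\le\Delta/2$. For (S2), it thus suffices to bound the resulting mass within each label $j$ by $Ce\eta^{-\kappa}$ in absolute value. If $j$ does not occur in the cell, the zeroth moments show that each survivor gives it weight at most $2e$. If $m_0=1$, apply Lemma 2 with $r=2m=\kappa+1$.

Otherwise, let $c$ be one of the $m_0$ contexts from Definition 2. Pool the label-$j$ components of $(\bar p,G)$ and $(\bar w,H)$, and consider those reachable from $G(a,c)$ by steps shorter than $\gamma/(8m)$. They lie within $\gamma/4$ of $G(a,c)$ and form a $\gamma/(8m)$-isolated set. By Lemma 2 with $r=2m$, its mass is at most $Ce$, which is less than $\gamma$ for large $C_1$. Since $\bar p_c\ge\gamma$, the set must contain a component of $H$.

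Each survivor therefore has $m_0$ label-$j$ components that are pairwise at least $\gamma/2$ apart at $a$. A family of components that are pairwise closer than $\gamma/2$ contains at most $m-m_0+1$ from each survivor. Lemma 2 now applies to the two survivors with $r=2(m-m_0+1)=\kappa+1$. ∎

### B. A bound on the number of tested parameters

We cannot rely on a regular grid, because the certified set may be thin. Nor do we know which component at one parameter continues which component at another. The next lemma handles both obstacles, since it allows arbitrary points and lets the minimizing index vary with the point.

**Lemma 4.** *Let $\mathcal G$ be $\nu$-smooth, $\tau\in(0,1/2]$, and $L\le K^2$. Let $a_1,\dots,a_n\in\mathcal A$ and $h_{t,l}\in\operatorname{conv}\mathcal G-\operatorname{conv}\mathcal G$, for $t\in[n]$ and $l\in[L]$, satisfy*
$$\min_l|h_{t,l}(a_t)|\ge\Lambda\tau,\qquad\min_l|h_{t,l}(a_s)|\le\tau\quad\text{for all }s<t.$$
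*Then $n\le C\tau^{-d/\nu}\ln^b(1/\tau)$, where $b$ depends only on $D$ and $K$.*

*Proof.* Theorem 1 reduces the claim to a fixed index $l$; see Appendix B. ∎

For $\tau>1/2$, no such points exist, since $|h_{t,l}|\le2$ and $\Lambda\ge5$.

### C. Safe learning

**Algorithm 1.** Each cell keeps a set $\Theta$, initially all models, and has at most one open *probe*. In round $t$, proceed as follows in the cell of $y_t$.

1. Set $S=S_0\cup\{a:R_0^\theta(a)\le\alpha\text{ for all }\theta\in\Theta\}$.
2. If no probe is open and $\Theta$ is not $\Lambda$-settled at some $a\in S$, open a probe at such an $a$, with $\zeta=1$.
3. *Exploration.* If a probe is open, play its parameter $a$ as part of a batch with accuracy $\zeta$. When the batch is complete, keep only its survivors in $\Theta$. Then close the probe if $\Theta$ is $1$-settled at $a$, and halve $\zeta$ otherwise.
4. *Exploitation.* If no probe was open after Step 2, take any $\theta\in\Theta$ and play $a_t\in S$ with $F^\theta(a_t)\ge\sup_SF^\theta-\eta$. Play a seed if $\Theta$ is empty.

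All choices follow a fixed rule that depends only on $\Theta$. Because of rounding, $\Theta$ takes countably many values, so the choices are measurable.

**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 has the following properties on an event of probability at least $1-\delta$.*

*(i) The risk bound (2) holds for all $t$.*

*(ii) Every exploitation round satisfies (3) and uses no identification experiment.*

*(iii) Suppose that $\mathcal G$ is $\nu$-smooth, the problem is $m_0$-separated, $\omega\le\Delta/4$, and $\delta_{\rm id}\le\zeta_*:=\Delta\eta^\kappa/(2C_1)$. If at most $M$ cells are visited, the total number of exploration rounds is at most*
$$C\,\frac{M}{\Delta^2}\;\epsilon^{-4(m-m_0)-2-d/\nu}\;\ln^b\frac1\epsilon\;\ln\frac{M}{\epsilon\Delta\delta}.\tag{8}$$

*In particular, each experiment is safe with probability at least $(1-\delta)p_{\rm safe}$.*

*Proof.* We work on $\mathcal E$, so $\theta_{y_t}\in\Theta$ in every round.

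*(i)* The set $S$ of a cell grows as $\Theta$ shrinks. Hence $a_t\in S$ always, which gives (2). The event (2) is $\mathcal F_t$-measurable, and on it the experiment is safe with conditional probability at least $p_{\rm safe}$. This also proves the last claim.

*(ii)* In an exploitation round, $\Theta$ is $\Lambda$-settled throughout $S$. Write $y=y_t$. We show that $S$ is closed under the rule that defines $S^*(y)$. Let $a\in S$, write $\rho=\rho(a,a')$, and suppose $R_{\epsilon+\rho}(a,y)\le\alpha-\Delta$.

Pool any $\theta\in\Theta$ with $\theta_y$. Start from the components of $\theta$ that have a constraint value below $\rho$ at $a$. Let $U$ consist of all components reachable from these by steps shorter than $\Lambda\eta$. Then $U$ is $\Lambda\eta$-isolated, and each true component in $U$ has a constraint value below $\rho+2K\Lambda\eta\le\rho+\epsilon$. By the definition of $\rho$ and (S2),
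$$R_0^\theta(a')\le R_\rho^\theta(a)\le R_{\epsilon+\rho}(a,y)+\Delta\le\alpha.$$
Thus $a'\in S$, and so $S^*(y)\subseteq S$. By (S1), $F(a_t,y)$ falls short of $\sup_SF(\cdot,y)$ by at most $\eta+2\Lambda(\eta+2\omega)\le\epsilon+4\Lambda\omega$.

*(iii)* Fix a cell. Each probe is opened because two models $\theta,\theta'\in\Theta$ violate (S1) or (S2) with $\lambda=\Lambda$. These models satisfy both conditions with $\lambda=1$ at all earlier probes of the cell, because those probes were closed and $\Theta$ only shrinks.

To the probes caused by (S1), apply Lemma 4 with $L=1$, $\tau=\eta+2\omega$, and the functions $F^\theta-F^{\theta'}$.

A probe at $a$ caused by (S2) comes with a $\Lambda\eta$-isolated set $U$ whose mass exceeds $\Delta$ in absolute value. Both $U$ and its complement are nonempty, since the total mass is zero. There are at most $K^2$ pairs with one component in $U$ and one outside. For each pair, take the difference of the two components in a coordinate where they are at least $\Lambda\eta$ apart at $a$. At an earlier probe, $U$ cannot be $\eta$-isolated, so one of these differences is smaller than $\eta$ in absolute value there. Lemma 4 applies with $\tau=\eta$ and $L=K^2$, repeating functions if necessary.

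Each cell therefore has at most $C\epsilon^{-d/\nu}\ln^b(1/\epsilon)$ probes. By Lemma 3, a probe closes at the latest after its first batch with $\zeta\le\zeta_*$, so it has at most $2+\log_2(1/\zeta_*)$ batches. Hence the logarithm in (6) never exceeds $C\ln(M/(\epsilon\Delta\delta))$. Summing the geometric series, a probe lasts at most $C\zeta_*^{-2}\ln(M/(\epsilon\Delta\delta))$ rounds. Multiplying by the number of probes gives (8). ∎

**Remark 1.** Suppose that rounds are i.i.d. and $\mathcal C$ is finite. We may then take as $y_t$ the output of any fixed procedure with $M$ possible values, such as a pretrained classifier that falls back on an identification test. Assumption 3 holds with $\omega=0$, and Assumption 4 holds with $J=1$ and $m=|\mathcal C|$. Theorem 2 then bounds the risk given this output. It needs no RKHS bound on $p_c$ and no accuracy guarantee for the procedure.

## VI. Optimality and comparison

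### A. Lower bounds

**Theorem 3.** *Fix $d$, $\nu$, $\sigma>0$, $1\le m_0\le m$, and $\alpha\in(0,1/2)$. Let $q=J=1$, $\omega=0$, and $\xi_t\sim\mathcal N(0,\sigma^2I)$. Let $\mathcal G$ be the unit ball of (a) $C^\nu$ or (b) the Matérn-$\nu$ RKHS. There are $C_2,\gamma,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$, there are $\mathcal A$ and $S_0$ with the following property.*

*Let $\Delta\le\alpha$ and $\delta\le1/16$. Suppose that, on every $m_0$-separated problem with $M$ cells, an algorithm satisfies (2) in all rounds and (3) in all but $T$ rounds, with probability at least $1-\delta$. Then*
$$T\ge C_2^{-1}M\,\epsilon^{-4(m-m_0)-2-d/\nu}\ln(1/\delta).$$
*In case (a), one can take $\mathcal A=[0,1]^d$ and $S_0=\{0\}$.*

*Proof.* The learner must search about $\epsilon^{-d/\nu}$ regions for the reward and certify each before entering it. Details are in Appendix C. ∎

Assumption 5 cannot be weakened by a single moment.

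**Proposition 1.** *Let $m\ge2$, $\alpha<1/2$, $J=M=1$, and let $\epsilon$ be small. There are two problems with i.i.d. centered $\sigma$-sub-Gaussian noise, whose noise moments agree up to order $2m-2$, with the following property. If an algorithm satisfies (2) for all $t$ with probability at least $1-\delta$ on the second, then with probability at least $1-\delta$ it has no near-optimal round on the first.*

*Proof.* See Appendix C. ∎

### B. Comparison

In [1], the seed is safe only with probability $1-\delta_{\rm safe}$. With $\delta=\delta_{\rm class}$, Theorem 2 then gives $(1-\delta_{\rm safe})p_{\rm safe}(1-\delta_{\rm class})$. This is (1) without its last factor, and a single event now covers all rounds. For fixed $\Delta$, the learning guarantees are as follows.

| Setting | Identification experiments | Rounds that are not near-optimal |
|---|---|---|
| [1, Thm. 2], $m=1$ | no bound | no bound |
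| Theorem 2, $m=1$ | $\tilde O(M\epsilon^{-2-d/\nu})$ | $\tilde\Theta(M\epsilon^{-2-d/\nu})$ |
| Theorem 2, $J=1$, $m_0=m$ | none | $\tilde\Theta(M\epsilon^{-2-d/\nu})$ |
| Theorem 2, $J=1$, no separation | none | $\tilde\Theta(M\epsilon^{-(4m-2)-d/\nu})$ |

The exponent $2+d/\nu$ is already necessary without contexts or constraints [18]. Hidden contexts with separated outcomes therefore cost nothing in the exponent.

There is one further difference. The proof in [1] invokes the SafeOpt theorem given that the *current* context is estimated correctly. That theorem also needs all *earlier* data to be assigned to the right context, which a classifier does not ensure. Our proof does not use this step.

### C. Limitations

Algorithm 1 searches a nonconvex set of models, and we make no claim about its running time. The constants $C$ and $b$ are large, and $M$ can be large for raw images. We do not show that the dependence on $\Delta$ is optimal. In Theorem 3(b), the domain and the seeds depend on $\epsilon$. For the Matérn RKHS on the full cube with $m_0<m$, the exact exponent remains open.

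## VII. Conclusions

Safe learning does not require contexts to be identifiable. If up to $m$ contexts can be confused, knowing $2m-1$ moments of the noise is necessary and sufficient in general. The number of experiments then scales as $\epsilon^{-4(m-m_0)-2-d/\nu}$. Identification experiments and better sensors help by lowering $m$, and our bounds quantify this benefit. Attaining the same rates with an efficient algorithm is a natural next step.

## Appendix

### A. Proof of Lemma 2

Let $Q=q+1$ and $\vartheta=1/(2m^2Q)$. For $v$ uniform on $[-1/Q,1/Q]^Q$ and $x\neq0$, we have $\mathbb P(|\langle v,x\rangle|<\vartheta\|x\|)\le\vartheta Q$. There are fewer than $2m^2$ pairs of points. Hence, for some $v$ with $\|v\|_1\le1$, the numbers $t_i=\langle v,x_i\rangle\in[-1,1]$ satisfy $|t_i-t_j|\ge\vartheta\|x_i-x_j\|$ for all $i,j$. Expanding the powers gives $|\sum_iu_it_i^n|\le e$ for $0\le n\le2m-1$.

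Let $\Omega\subset\mathbb C$ be the union of the axis-parallel squares of side $\vartheta\tau$ centered at $t_i$, $i\in U$. With $\Pi(z)=\prod_i(z-t_i)$, define
$$P(t)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\Pi(z)-\Pi(t)}{(z-t)\,\Pi(z)}\,dz.$$
This is a polynomial of degree at most $2m-1$. By Cauchy's formula, $P(t_i)=\mathbf 1\{i\in U\}$.

For $z\in\partial\Omega$, every factor of $\Pi(z)$ has modulus at least $\vartheta\tau/2$. At most $r$ factors have modulus below $\vartheta\gamma'/2$, because the corresponding points are pairwise closer than $\gamma'$. Thus $|\Pi(z)|\ge\tau^r/C$.

The contour has length at most $C\tau$ and lies in $\{|z|\le2\}$. On it, the coefficients of $(\Pi(z)-\Pi(t))/(z-t)$, as a polynomial in $t$, are bounded by $C$. So the coefficients of $P$ are bounded by $C\tau^{1-r}$. The claim follows from $\sum_{i\in U}u_i=\sum_iu_iP(t_i)$. ∎

### B. Proof of Lemma 4

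Divide $[0,1]^d$ into at most $C\tau^{-d/\nu}$ cubes whose side $s_0$ satisfies $2Bs_0^\nu\le\tau$. It suffices to show that each cube contains at most $C\ln^b(1/\tau)$ terms of the sequence. We may thus assume that all $a_t$ lie in one cube. There, each $h_{t,l}$ is within $\tau$ of a polynomial $P_{t,l}$ of degree at most $\nu$.

Restricted to $\{a_1,\dots,a_n\}$, polynomials of this degree form a space of dimension $D'\le D$. Choose an Auerbach basis for the maximum norm, so that the basis functions are bounded by one and the coefficients of any element are bounded by its norm. Let $v_t$ list the basis functions at $a_t$, and let $u_{t,l}$ list the coefficients of $P_{t,l}/(2\tau)$. With $W=3/(2\tau)$,
$$\|v_t\|\le1,\quad\|u_{t,l}\|\le W,\quad|\langle u_{t,l},v_t\rangle|\ge2D,\quad\min_l|\langle u_{t,l},v_s\rangle|\le1\ \text{ for }s<t.\tag{9}$$

Call a subsequence an *$l$-chain* if $|\langle u_{t,l},v_s\rangle|\le1$ for all its pairs $s<t$. To bound its length, start with the coordinate vectors divided by $W$ and add the vectors $v_t$ of the chain in order. Track the largest absolute determinant of $D'$ vectors collected so far.

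Before adding $v_t$, write $v_t=\sum_ix_ib_i$ in a basis that attains this maximum. Since $|\langle u_{t,l},b_i\rangle|\le1$, (9) gives $\sum_i|x_i|\ge2D$, so some $|x_i|\ge2$. Replacing $b_i$ by $v_t$ at least doubles the determinant. The determinant starts at $W^{-D'}$ and never exceeds $D'^{D'/2}$, by Hadamard's inequality. Every chain therefore has length at most $n_0=D\log_2(W\sqrt D)$, and $n_0>1$.

Suppose that $n^{\chi^L}>n_0$. Apply Theorem 1 successively for $l=1,\dots,L$ to the points $(t,v_t,u_{t,l})$ and the polynomial $1-\langle u_{t,l},v_s\rangle^2$. Each resulting subsequence is too long to be an $l$-chain, so $|\langle u_{t,l},v_s\rangle|>1$ for all its pairs. The last subsequence contains a pair for which this holds for every $l$, contradicting (9). Hence $n\le n_0^b$ with $b=\chi^{-L}$. ∎

### C. Proofs of Theorem 3 and Proposition 1

In this section, constants may also depend on $\alpha$.

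*1) Two distributions with equal moments.* Let $k=m-m_0+1$, so $\kappa=2k-1$. For $0<s_1<\dots<s_k=1$, let $X$ take the values $x_c=(-1)^{k-c}s_c$ with probabilities
$$w_c\ \propto\ \Big(s_c\prod_{c'\ne c}|s_c^2-s_{c'}^2|\Big)^{-1}.$$
Then $\mathbb EX^{2j+1}$ is proportional to the divided difference of $u\mapsto u^j$ at $s_1^2,\dots,s_k^2$, which vanishes for $j\le k-2$. So $X$ and $-X$ have the same moments up to order $\kappa-1$.

For $k\ge2$, put $s=s_{k-1}$. As $s\to1$ with the other nodes fixed, $w_k\to1/2$, so we can fix nodes with $w_k>\alpha$. For $k=1$, put $s=0$. In both cases, $-s\le X\le1$ and $\mathbb P(X=1)>\alpha$.

For an independent $Z\sim\mathcal N(0,\sigma^2)$ and $0\le t\le\sigma$, we claim that
$$\mathrm{KL}(tX+Z\,\|\,{-tX}+Z)\le Ct^{2\kappa}.\tag{10}$$
By scaling, take $\sigma=1$. The densities with respect to the law of $Z$ are $L_\pm(z)=\mathbb E\exp(\pm tXz-t^2X^2/2)$. Their derivatives in $t$ at zero agree up to order $\kappa-1$. Taylor's theorem gives $|L_+-L_-|\le Ct^\kappa(1+|z|)^\kappa\exp|z|$, and $L_-\ge\exp(-|z|-1/2)$. So the $\chi^2$-divergence is at most $Ct^{2\kappa}$, which implies (10).

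*2) Constraints.* Let $A=4\epsilon/(1-s)$ and $r=C_3\epsilon^{1/\nu}$. Choose $N\ge\epsilon^{-d/\nu}/C$ disjoint open Euclidean balls $Q_i\subset[0,1]^d$ with centers $o_i$ and radius $2r$. Let $E_i=\{a:0<|a-o_i|\le r\}$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. Put $\phi_i(a)=\phi((a-o_i)/r)$.

For $c\in[k]$, we define a base constraint $g$ and alternatives $g^{(i)}$. In case (a), take $\mathcal A=[0,1]^d$, $S_0=\{0\}$, and
$$g(\cdot,c)=A\Big(\frac{1+s}2+x_c\sum_i\phi_i\Big),\qquad g^{(i)}(\cdot,c)=g(\cdot,c)-2Ax_c\phi_i.$$
In case (b), take $S_0=\{o_1,\dots,o_N\}$, $\mathcal A=S_0\cup\bigcup_iE_i$, and
$$g(\cdot,c)=A(1+x_c),\qquad g^{(i)}(\cdot,c)=g(\cdot,c)-A\Big(2x_c+\frac{|\cdot-o_i|^2}{r^2}\Big)\phi_i.$$

We add $m_0-1$ contexts whose constraints are distinct small positive constants, independent of $\epsilon$. They receive small fixed probabilities. The remaining probability is divided in proportion to $w$, so that context $k$ still has probability above $\alpha$. For small $\epsilon$, context $k$ and the added contexts make the problem $m_0$-separated with a fixed $\gamma$.

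The reward is common to all contexts of a cell. It is either zero or a smooth bump $f_i$ of height $2\epsilon$ and radius $r/4$, supported in $E_i$. In both spaces, rescaling a fixed smooth, compactly supported function to width $r\le1$ gives norm $O(r^{-\nu})$. In $C^\nu$, the same bound holds for a sum of disjointly supported translates. For large $C_3$ and small $\epsilon$, all our functions therefore belong to $\mathcal G$.

The seeds are safe under $g$ and under every $g^{(i)}$. Moreover:

- Under $g$, all constraints are at least $2\epsilon$. Every point is joined to a seed by a segment in $\mathcal A$, and $\mathcal G$ is equicontinuous, so $S^*=\mathcal A$.
- Under $g^{(i)}$, context $k$ is unsafe on $E_i$, so playing in $E_i$ violates (2).
- Outside $Q_i$, the two constraints coincide. At points of $\mathcal A$ in $Q_i\setminus E_i$, the divergence between the observations is at most $C\epsilon^{2\kappa}$, by (10) and convexity.

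*3) Change of measure.* Let $y_t$ cycle through $M$ singleton cells, each with its own $m$ contexts. Give every cell the constraint $g$, and give cell $y$ the reward $f_{i_y}$, where the $i_y$ are independent and uniform on $[N]$.

Every visit to $y$ before the first play in $E_{i_y}$ violates (3). With probability at least $3/4$, there are at most $T$ such visits in total. In that case, at least half of the cells have at most $T'=\lfloor2T/M\rfloor$ of them. Some cell $y$ therefore has at most $T'$ such visits with probability at least $3/8$. Fix the indices of the other cells so that this remains true.

Let $\mathcal B_i$ be the event that the algorithm plays in $E_i$ during its first $T'+1$ visits to $y$. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws when cell $y$ has reward zero and constraint $g$ or $g^{(i)}$, respectively. The reward $f_i$ has no effect before $E_i$ is played, so
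$$\sum_i\mathbb P_0(\mathcal B_i)\ge3N/8.$$
Safety gives $\mathbb P_i(\mathcal B_i)\le\delta$.

Let $n_i$ count the plays in $Q_i$ during the first $T'$ visits to $y$. Stop the history when a parameter in $E_i$ is first chosen in cell $y$, or when the parameter for visit $T'+1$ is chosen, before the outcome is observed. The stopped history determines $\mathcal B_i$. The chain rule and the data processing inequality give
$$C\epsilon^{2\kappa}\,\mathbb E_0n_i\ \ge\ \mathbb P_0(\mathcal B_i)\ln(1/\delta)-\ln2.$$
Sum over $i$, and use $\sum_in_i\le T'$ and $\ln2\le\frac14\ln(1/\delta)$. This yields $C\epsilon^{2\kappa}T'\ge\frac N8\ln(1/\delta)$, which proves Theorem 3. ∎

*4) Proof of Proposition 1.* Use construction (b) with $k=m$, a single ball, and the reward $f_1$ observed without noise. Let $X'$ be an independent copy of $X$. The first problem has constraint $g$ and noise $-AX'$. The second has constraint $g^{(1)}$ and noise $AX'$. These noises are centered, bounded by $A\le\sigma$, and have equal moments up to order $2m-2$.

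At the seed, the observations $A(1+X-X')$ and $A(1-X+X')$ have the same law. The probability of ever leaving the seed is thus the same in both problems. It is at most $\delta$, because leaving violates (2) in the second. In the first, the seed is $2\epsilon$ worse than the reachable optimum. ∎

### D. Smoothness of RKHS balls

A function in the Matérn-$\nu$ unit ball has an extension $h$ to $\mathbb R^d$ with $\int|\hat h(u)|^2(1+|u|^2)^{\nu+d/2}\,du\le C$. The same holds for the Gaussian kernel, for every $\nu$. Split $h$ at frequency $1/s$, and let $n=\lfloor\nu\rfloor+1$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $Cs^\nu$, and the derivatives of order $n$ of the low-frequency part are bounded by $Cs^{\nu-n}$. On a cube of side $s$, the Taylor polynomial of degree $n-1$ of the low-frequency part is therefore within $Cs^\nu$ of $h$.
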